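# Smaller Covers and Faster Selection for Grasping and Fixturing in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb R^d$ and an integer $c$, the algorithm of Teichmann and Mishra selects at most $4cd\ln c$ points whose convex hull contains an origin-centered ball as large as any that $c$ of the points can enclose. For fixed $d$ its running time has a term of about $c^{k+1}$, where $k=\lfloor d/2\rfloor$. We improve both bounds for every fixed $d\ge4$ and rational input, allowing a factor polynomial in the bit length of the coordinates in the running time.

For every fixed $\varepsilon>0$, our Las Vegas algorithm selects at most $(k-1+\varepsilon)c\ln c+O(1)$ points, with no loss in the radius. The term $c^{k+1}$ becomes $c^{k+\varepsilon}$ for odd $d$ and $c^{k-\delta}$ for even $d$. Here $\delta>0$ depends only on $d$ and is not made explicit. For even $d$, which includes all spatial grasps and fixtures, this term is below the worst-case complexity of the hull of a single cover. When the ball is replaced by a polytope with $\ell$ vertices, we obtain the same cover size and remove a factor of about $c$ from the terms involving $\ell$.

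## 1 Introduction

A frictionless finger can only push along the surface normal at its contact. A firm grasp therefore needs several well-placed fingers, while the hardware favors few. Teichmann and Mishra [TM00] treated this conflict as a convex covering problem and approximated it by iterative reweighting. Every iteration of their algorithm examines a new candidate cover from scratch, and there are at least $c$ iterations in the worst case. They identified the search for the facet of the candidate nearest the origin as the bottleneck.

We show how the iterations can share this work. In even dimension we also avoid constructing the hull of any candidate.

### 1.1 Grasping Theory

A unit force at a point $\mathbf p$ with inward normal $\mathbf n$ produces the *wrench* $[\mathbf n,\mathbf p\times\mathbf n]\in\mathbb R^6$. The allowed contacts thus give a finite set $U$ of wrenches. The efficiency of $C\subseteq U$ is its *residual radius* $r(C)$, the radius of the largest origin-centered ball in $\operatorname{conv}C$ [KMY92]. For an assembly of $j$ bodies the wrenches lie in dimension $6j$, or $3j$ if the bodies are planar [TM00]. Other efficiency measures replace the ball by a polytope.

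### 1.2 Optimization Problems in Grasping

Let $U\subset\mathbb R^d$ have $n$ points. Let $L$ be the unit ball, or a polytope given by its $\ell$ vertices with the origin in its interior. A set $C$ is a *cover* for $\rho L$ if $\rho L\subseteq\operatorname{conv}C$. Let $\rho(C)$ be the largest such $\rho$, or $0$ if there is none. We keep the problem names of [TM00], with suffix **B** for the ball and **P** for a polytope.

> [**MaxScale-L**]: Given $c$, find $C\subseteq U$ of size $c$ with $\rho(C)$ as large as possible. Call the optimum $\rho^*(c)$.
>
> [**MinCover-L**]: Given $\rho$ such that $U$ covers $\rho L$, find a smallest cover $C\subseteq U$ for $\rho L$. Call its size $c$.

As in [TM00], we may exceed the size $c$ but must attain the scale exactly.

Throughout, $d\ge4$ is fixed and $k=\lfloor d/2\rfloor$. All input numbers are rationals of at most $b$ bits, and we take $b\ge\log n$. Time counts arithmetic operations. The notation $\tilde O$ hides factors polynomial in $b$, and constants may depend on $d$ and on a fixed $\varepsilon>0$.

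The table compares Theorem 4.1 of [TM00] with our Theorem 3.2 under these assumptions. The time rows omit polynomial factors in $b$, arbitrarily small increments of the exponents, and the terms $n+(nc)^{k/(k+1)}$ common to all the bounds.

| | [TM00] | This paper |
|---|---|---|
| Cover size | $4cd\ln c$ | $(k-1+\varepsilon)c\ln c+O(1)$ |
| Time, ball, $d$ odd | $c^{k+1}$ | $c^{k}$ |
| Time, ball, $d$ even | $c^{k+1}$ | $c^{k-\delta}$ for some $\delta=\delta(d)>0$ |
| Time, polytope | $c^2+c\ell+c(c\ell)^{k/(k+1)}$ | $\ell+(c\ell)^{k/(k+1)}$ |

For one spatial body, the number of fingers falls from $24c\ln c$ to $(2+\varepsilon)c\ln c+O(1)$, and $c^4$ becomes $c^{3-\delta}$. The bounds of [TM00] also hold for real input and have versions for variable $d$. Ours make neither claim.

### 1.3 Related Geometric Results

Reweighting for polytope covering is due to Clarkson [Cla93], and Brönnimann and Goodrich [BG95] extended it to general hitting sets. Agarwal and Pan [AP20] grouped the iterations into a few rounds, and Chan and He [CH20] update a sample as the weights grow. We use both ideas. Their fast algorithms scan an explicit list of ranges, whereas a ball imposes a continuum of them.

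Our size bound comes from the familiar method of sampling and then repairing the sample [CF90, CV07]. The difficulty is to carry it out within the stated time. The periodic rebuilding in Section 3 is modeled on dynamic structures based on cuttings [AM95, Cha20].

Testing one candidate against a ball amounts to maximizing the norm over a polytope with $m$ facets. Vertex enumeration does this in time $O(m^k)$ [Cha93]. Knauer, König and Werner [KKW13] rule out time $m^{o(d)}$ under the Exponential Time Hypothesis, using products of polygons. Our faster test exploits a local resemblance to such products. Cheng, Mo and Ding [CMD26] use a related structure of two crossed chains for Euclidean spanning trees in $\mathbb R^3$; we do not use their results.

Section 2 gives the covering framework and Section 3 specializes it to polytopes and balls. Section 4 proves the test needed in even dimension.

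## 2 The Computational Framework

Fix a scale $\rho>0$. For $y\in\mathbb R^d$ let $U_y=\{u\in U:\langle u,y\rangle>1\}$. Call $y$ a *hole* of $X\subseteq U$ if $X\cap U_y=\emptyset$ and $\langle x,y\rangle>1$ for some $x\in\rho L$. By polarity, $X$ is a cover exactly when it has no hole. If $y$ is a hole of any set, every cover meets $U_y$. By rescaling, it suffices to look for holes in a fixed box of side $2^{O(b)}$.

We use three known facts.

* **(F1)** Half-spaces cut $O(T^kj^{d-k})$ subsets of size at most $j$ from $T$ points [CS89].
* **(F2)** Draw $T=\lceil Ac\ln c\rceil$ points from a distribution, where $A=A(d,\varepsilon)$ is large. With probability at least $0.9$, every half-space of measure above $(1-2\varepsilon)/c$ receives at least $(1-3\varepsilon)T/c$ draws [LLS01].
* **(F3)** On $m$ points, or dually $m$ half-spaces, inserted online, $q$ half-space reporting or linear programming queries take time $O\big((m+q+(mq)^{k/(k+1)})(m+q)^\varepsilon\big)$, plus the output size [Mat92, Mat93, AM95].

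Let $\varepsilon$ be small. Replacing $c$ by $\max(c,c_0)$ for a large constant $c_0$ only adds $O(1)$ to the size bound. We may also assume $c<n$. Take $T$ from (F2) and put

$$h=(1-3\varepsilon)T/c,\qquad s=\left\lceil\frac{k-1+\varepsilon}{1-3\varepsilon}\,c\ln c\right\rceil .$$

```
FIND COVER
Input:  size c and scale ρ.
Output: a cover for ρL, or a report that none has size c.

give every point of U weight 1
repeat                                              {one round}
    W = current total weight;  p = 2dc ln n / (εW)
    Y = T independent draws from U, proportional to weight
    X = s independent uniform draws from Y
    while at most 2c points have been added to X in this round
        ask for a hole y of X; if there is none, return X
        if U_y contains at least h of the draws Y then
            add one of them to X                    {patch}
        else if weight(U_y) > (1-ε)W/c then
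            end the round
        else                                        {reweighting}
            multiply the weight of each u in U_y by 1+ε
            add each such u to X with probability min(1, p·gain(u))
            if there have been over 2c ln n / ε² reweightings in all,
                report that no cover has size c, and stop
end{FIND COVER}.
```

Here $\operatorname{gain}(u)$ is the weight just added to $u$. A returned set is a cover of size at most $s+2c=(k-1+O(\varepsilon))c\ln c$. The next lemma is Clarkson's weight argument.

**Lemma 2.1** *A negative report of* FIND COVER *is correct, and the total weight is always $n^{O(1)}$.*

**Proof.** After $t$ reweightings the total weight is at most $n\,e^{\varepsilon(1-\varepsilon)t/c}$. This is $n^{O(1)}$ for the permitted values of $t$. If a cover of size $c$ exists, one of its points has been reweighted at least $t/c$ times, and has weight at least $e^{(\varepsilon-\varepsilon^2/2)t/c}$. Comparing the two gives $t\le2c\ln n/\varepsilon^2$. □

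**Lemma 2.2** *The expected number of rounds is $O(\log^2n)$.*

**Proof.** Condition on the history before a round. Each of the following statements fails with probability at most $0.1$.

1. *Every $U_y$ whose weight at the start of the round exceeds $(1-2\varepsilon)W/c$ contains at least $h$ draws of $Y$.* This is (F2).

2. *There are at most $c$ patches.* Each patch destroys a different half-space subset of $Y$ that has size at least $h$ and is missed by the initial $X$. By (F1), and since $s/T=\Theta(1)$, the expected total size of all such subsets is
$$\sum_{j\ge h}O(T^kj^{d-k+1})\,e^{-sj/T}=c^{1-\varepsilon}\log^{O(1)}c=o(c).\tag{1}$$

3. *Every $U_y$ that has gained weight more than $\varepsilon W/c$ during the round meets $X$.* For a fixed set, the trials at its points all fail up to that moment with probability at most $e^{-p\varepsilon W/c}=n^{-2d}$. This holds even though the gains are adaptive. There are $O(n^d)$ sets.

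4. *Reweightings add at most $c$ points while the total gain is at most $\varepsilon W/(20d\ln n)$.* The expected number added is at most $c/10$.

Suppose all four hold. By 1 and 3, a hole that is not patched has $U_y$ of weight at most $(1-\varepsilon)W/c$, so the round is not ended early. By 2 and 4, either the algorithm stops or the total weight grows by a factor $1+\Omega(1/\log n)$. By Lemma 2.1 the latter happens $O(\log^2n)$ times. □

We now bound the cost of everything except finding holes. Each round makes $O(c\log n)$ reporting queries on $Y$ and $U$, answered by (F3). The output from $Y$ is less than $h$ per query, apart from patches, which are covered by (1). Each point of $U$ is reweighted $O(\log n)$ times, and a round that ends early reports at most $n$ further points. The expected cost is therefore

$$\tilde O\big(n^{1+\varepsilon}+(nc)^{k/(k+1)+\varepsilon}\big).\tag{2}$$

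For **MaxScale** we run a binary search on $\rho$. Each $\rho(C)^2$ is a rational of $O(b)$ bits, so distinct values of $\rho(C)$ differ by at least $2^{-O(b)}$. After $O(b)$ calls, the last cover found satisfies $\rho(C)\ge\rho^*(c)$. For **MinCover** we increase $c$ by factors of $1+\varepsilon$ until a cover is returned.

## 3 Particular Measures

It remains to find holes. Put $Q(X)=\{y:\langle u,y\rangle\le1\text{ for all }u\in X\}$, intersected with the bounding box. Within a round, $Q(X)$ only shrinks. It has $N=O(c\log c)$ constraints and is queried $O(c\log n)$ times.

**MaxScale-P and MinCover-P:**
Go through the vertices $x$ of $L$ in order, maximizing $\langle\rho x,y\rangle$ over $Q(X)$. If the maximum exceeds $1$, return the maximizer and stay at $x$. Otherwise $x$ is settled for the rest of the round. A round thus needs $\ell+O(c\log n)$ linear programming queries, which we answer by (F3).

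**MaxScale-B and MinCover-B:**
Now a hole is a point of $Q(X)$ outside the ball $K$ of radius $1/\rho$. A *static test* takes a polytope given by half-spaces and either finds a point of it outside $K$ or reports that there is none. The next lemma replaces a test of the whole polytope by a test of a small part, in the amortized sense.

**Lemma 3.1** *Suppose a static test on $m$ half-spaces takes expected time $\tilde O(m^\alpha)$, where $1\le\alpha\le k$. Then $q$ insertions and hole queries, on at most $N$ half-spaces in all and ending at the first negative answer, take expected time*
$$\tilde O\big((N+q)\,N^{\alpha(1-1/k)+\varepsilon}\big).$$

**Proof.** Let $r=\lceil N^{\varepsilon/(2k+1)}\rceil$ and $n_j=(2/r)^jN$. Let $D=O(1)$ be the first index with $n_D\le N^{1-1/k}$, and put $m=n_D$. A *node* of level $j$ has a region and never holds more than $n_j$ half-spaces. It answers queries within its region. The region of the root is the box, and all other regions are simplices. A node of level $D$ runs the static test at every query.

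To *build* a node of level $j<D$, sample $O(r\log r)$ of its half-spaces, intersect them with its region, and triangulate the result into $g=O((r\log r)^k)$ simplices. For each simplex, list the half-spaces that do not contain it. With constant probability every list has size at most $n_j/r$ [CS89], and we repeat until this holds.

Put the simplices in a queue. Only the first one has a child node. The child is created from that simplex's list and the half-spaces inserted since the build, and it receives all later insertions and queries. When the child finds no hole, discard its simplex and create the next child. This is safe because insertions create no holes. An empty queue means a negative answer. After $n_j/r$ insertions, rebuild the node from scratch. A child therefore holds at most $2n_j/r=n_{j+1}$ half-spaces. The depth is constant, so all coordinates have $O(b)$ bits.

A node of level $j$ that receives $t$ insertions and successful queries costs at most $B_j+tI_j$. Here $B_D,I_D=\tilde O(m^\alpha)$ and
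$$B_j=O\big(g(n_j+B_{j+1})\big),\qquad I_j=I_{j+1}+O(rB_j/n_j).$$
Indeed, a build pays for its lists and for one child per simplex, and each operation is charged to at most one child.

Unrolling gives $B_j=\tilde O(r^kn_j^km^{\alpha-k})$. Since $N^{k-1}\le(rm)^k$, we obtain $I_0=\tilde O(r^{2k+1}m^\alpha)$ and $B_0=\tilde O(Nr^{2k+1}m^\alpha)$. □

A round therefore spends $\tilde O(c^{1+\alpha(1-1/k)+\varepsilon})$ time on holes. Vertex enumeration gives $\alpha=k$, and the exponent becomes $k+\varepsilon$. For even $d$, Proposition 4.1 below gives some $\alpha<k$, and then $1+\alpha(1-1/k)<k$. Adding (2) and rescaling $\varepsilon$ proves our main result.

**Theorem 3.2** *Fix $d\ge4$ and $\varepsilon>0$, and let $k=\lfloor d/2\rfloor$. For rational input of at most $b$ bits per number, there are Las Vegas algorithms for* **MaxScale** *and* **MinCover** *that return at most*
$$(k-1+\varepsilon)\,c\ln c+O(1)$$
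*points. These points cover $\rho^*(c)L$ and $\rho L$, respectively. Up to factors polynomial in $b$ and $\log n$, the expected times are*

* *$n^{1+\varepsilon}+(nc)^{k/(k+1)+\varepsilon}+c^{k+\varepsilon}$ for a ball and odd $d$;*
* *$n^{1+\varepsilon}+(nc)^{k/(k+1)+\varepsilon}+c^{k-\delta}$ for a ball and even $d$, where $\delta>0$ depends only on $d$;*
* *$(n+\ell)^{1+\varepsilon}+(c(n+\ell))^{k/(k+1)+\varepsilon}$ for a polytope with $\ell$ vertices.*

## 4 Speeding up the Ball in Even Dimension

This section supplies the static test used above. Here $d=2k$, and $n$ denotes the number of half-spaces.

**Proposition 4.1** *For each even $d\ge4$ there is $\delta'>0$ such that the static test, on $n$ half-spaces and a ball with $b$-bit data, takes expected time $n^{k-\delta'}b^{O(1)}$.*

A *constraint* is an affine function $a$, read as $a\ge0$. We assume integer coefficients of at most $b\ge\log n$ bits, and that the feasible polytope $Q$ is bounded and nonempty. Until Section 4.3 we also assume *general position*: any $d+1$ functions among the constraints and the constant $1$ are linearly independent. We write $[f_0,\dots,f_d]$ for the determinant of their coefficients.

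By the Upper Bound Theorem, $Q$ has $O(n^k)$ vertices, and each facet or hyperplane section has $O(n^{k-1})$. Fix a generic height function. Each constraint tight at a vertex $v$ is left by one edge at $v$. Put the constraint in $\mathrm{Up}(v)$ or $\mathrm{Dn}(v)$ according as this edge rises or falls. Either set determines $v$, as the top or bottom of the face it defines [Sei95]. Hence all but $O(n^{k-1})$ vertices have $|\mathrm{Up}(v)|=|\mathrm{Dn}(v)|=k$.

### 4.1 Partners

We need the semialgebraic regularity lemma [FPS16] in the oblivious form of Tidor and Yu [TY24, Theorem 1.3]. For fixed $D$, it partitions finite subsets of $\mathbb R^D$ into $O(\tau^{-D})$ parts each. For *every* polynomial of degree at most $D$ in at most $D$ points, the products of parts on which its sign varies contain an $O(\tau)$ fraction of the tuples.

Put $\epsilon_0=1/(100k)$. Call a function *steady* on a set if it is defined there, has constant sign, and its absolute values differ by a factor of at most $1+\epsilon_0$.

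**Lemma 4.2** *There is $\gamma>0$ such that every finite set $P\subset\mathbb R^D$ has, for each $J\le|P|$, a partition into $J$ nearly equal parts with the following properties.*

1. *Every polynomial as above has constant sign on all but an $O(J^{-\gamma})$ fraction of the products of parts.*
2. *Every quotient of two such polynomials, with nonzero values between $2^{-O(b)}$ and $2^{O(b)}$ in absolute value, is steady or nowhere defined on all but an $O(bJ^{-\gamma})$ fraction of the products.*

**Proof.** Take a common refinement of the Tidor–Yu partitions, with $O(\sqrt J)$ parts in all. List $P$ part by part and cut the list into $J$ nearly equal blocks. Only $O(\sqrt J)$ blocks meet two old parts, which gives 1. For 2, apply 1 to the numerator, the denominator, and the comparisons with $O(b)$ thresholds $\pm(1+\epsilon_0)^j$. □

**Lemma 4.3** *Let $\beta$ be a list of $d-2$ constraints, and let $a,a'$ be two others. On the plane where $\beta$ vanishes, write an affine function as $u=\lambda_0+\lambda a+\lambda'a'$. If $[a,u,1,\beta]$ and $[a',u,1,\beta]$ have the same sign, then $\lambda\lambda'\le0$. If moreover $z,z'$ are points of the plane with $a(z)=a'(z')=0$ and $a'(z),a(z')>0$, then $\lambda_0$ lies between $u(z)$ and $u(z')$.*

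**Proof.** The determinants equal $\lambda'[a,a',1,\beta]$ and $-\lambda[a,a',1,\beta]$. Also $u(z)=\lambda_0+\lambda'a'(z)$ and $u(z')=\lambda_0+\lambda a(z')$. □

For $\eta>0$, call two constraints *partners* if they are both tight at more than $n^{k-2+\eta}$ vertices. Each constraint has $O(n^{1-\eta})$ partners.

**Lemma 4.4** *There is $\eta>0$ such that, for large $n$ and $b\le n^\eta$, at most $n^{k-\eta}$ vertices $v$ have $|\mathrm{Up}(v)|=k$ and a constraint in $\mathrm{Dn}(v)$ with no partner in $\mathrm{Up}(v)$. The same holds with $\mathrm{Up}$ and $\mathrm{Dn}$ exchanged.*

**Proof.** Reversing the height exchanges the two statements. Suppose the first is false. Then there are counterexamples with $n\to\infty$ and $\eta\to0$, so $b=n^{o(1)}$. Call a probability *negligible* if it is $n^{-\Omega(1)}$, and *dense* if it is $n^{-o(1)}$. A probability that is not negligible is dense along a subsequence.

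List $\mathrm{Up}(v)$ as $\mathbf a=(a_1,\dots,a_k)$ for each offending vertex, and label $\mathbf a$ with a constraint $e\in\mathrm{Dn}(v)$ that has no partner in it. We obtain a dense family $\mathcal E$ of $k$-tuples. A given label and a given entry occur together in at most $n^{k-2+o(1)}$ of them.

We shall construct two exchangeable random points with the same label, and show that the label is almost surely larger at the second.

*Step 1: ridges.* Let $t$ be a large constant. By Lemma 4.2, divide the constraints into groups of size between $s$ and $2s$, where $s\to\infty$ and $s=n^{o(1)}$. Erdős's theorem [Erd64] says that a $k$-partite $k$-graph of density $\theta$, with parts of size at least $(2/\theta)^{C}$ for a suitable $C=C(k,t)$, contains a complete $k$-partite subgraph with parts of size $t$. We can therefore choose $s$ so that a dense fraction of the tuples of groups $(P_1,\dots,P_k)$ contain sets $S_i\subseteq P_i$ of size $t$ with $S_1\times\dots\times S_k\subseteq\mathcal E$.

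Fix a set $S_0$ of at most $2d$ constraints that define a bounded polytope. By Lemma 4.2 and Markov's inequality, all but a negligible fraction of the tuples of groups have the following properties. The groups are distinct and avoid $S_0$. For all but a negligible fraction of the constraints $u$,

$(*)$ for each $i$ and any $f_1,\dots,f_d\in\{1,u\}\cup S_0\cup\bigcup_{j\ne i}P_j$, the sign of $[a,f_1,\dots,f_d]$ is constant over $a\in P_i$.

Take such a tuple of groups together with its sets $S_i$, and let $Q'$ be the polytope defined by $S_0\cup\dots\cup S_k$. For $\mathbf a\in\prod_{i\ge1}S_i$, the face of $Q'$ defined by $\mathbf a$ contains a point where the label vanishes. It therefore has a vertex where the label is nonpositive. This yields $\Omega(t^k)$ vertices of $Q'$, of which $O(t^{k-1})$ involve $S_0$.

Consider one of these vertices with exactly one constraint $a\in S_i$. It lies on an edge of the polytope defined without $S_i$, and $a$ changes sign along that edge. By $(*)$, so does every member of $S_i$. Only $O(t^{k-1})$ edges cross a fixed hyperplane, and each carries at most two vertices of $Q'$. For large $t$, therefore, one of our vertices, say $y$, has exactly two constraints $a_i,\tilde a_i$ from each $S_i$. The label $e$ of $(a_1,\dots,a_k)$ satisfies $e(y)\le0$.

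Let $u$ satisfy $(*)$, and write $u=u(y)+\sum_i(\lambda_ia_i+\tilde\lambda_i\tilde a_i)$. Lemma 4.3 gives $\lambda_i\tilde\lambda_i\le0$. From each pair choose the constraint with the larger coefficient. The chosen tuple lies in $\mathcal E$, so it is tight at a vertex $v$ of $Q$, and $0\le u(v)\le u(y)$. Thus, for a constant $\alpha>0$, the point $y$ is *shallow*: at most $n^{1-\alpha}$ constraints are nonpositive there.

A *ridge* is an ordered pair $\pi=(a_\pi,\tilde a_\pi)$ of distinct constraints in one group. There are $N=n^{1+o(1)}$ ridges. For a tuple $\boldsymbol\pi$ of $k$ ridges with distinct constraints, let $y(\boldsymbol\pi)$ be their common zero.

A *witness of order $h$* is a random pair $(e,\boldsymbol\pi)$ in which $\pi_{h+1},\dots,\pi_k$ are constant, $y(\boldsymbol\pi)$ is shallow, $e(y(\boldsymbol\pi))\le0$, and
$$\max\Pr[\boldsymbol\pi=\cdot\,]\le n^{-h+o(1)},\qquad \max\Pr[(e,\pi_i)=\cdot\,]\le n^{-2+o(1)}\quad(i\le h).\tag{3}$$
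Choosing uniformly among our tuples of groups gives a witness of order $k$. Conditioning on a dense event preserves a witness.

*Step 2: a minimal witness.* Take the least $h$ for which a subsequence has witnesses. We have $h\ge2$, since for $h=1$ shallowness leaves at most $Nn^{1-\alpha}$ possible pairs $(e,\pi_1)$, contrary to (3). From now on indices $i,j$ are at most $h$, and only these coordinates vary.

Deleting $\pi_i$ from $\boldsymbol\pi$ leaves a tuple $\beta=\boldsymbol\pi_{-i}$. Its zero set is a plane, which we call a *row* in direction $i$. The row contains the points $y(\sigma,\beta)$, where $\sigma$ is a ridge. Put $v=y(\boldsymbol\pi)$ and expand
$$e=e(v)+f_1+\dots+f_k,\qquad f_l\in\operatorname{span}(a_{\pi_l},\tilde a_{\pi_l}).$$

Call a function *valid* on a row $\beta$ if it is nonpositive at no more than $n^{1-\alpha'}$ of the shallow points $y(\sigma,\beta)$. For a small constant $\alpha'>0$, both $f_i$ and $a_{\pi_i}$ are valid on $\boldsymbol\pi_{-i}$, except with negligible probability.

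To see this for $f_i$, note that $f_i\ge e$ on that row. For a uniform $\sigma$, the event that $y(\sigma,\boldsymbol\pi_{-i})$ is shallow and $e$ is nonpositive there is negligible. Otherwise, fixing the best $\sigma$ and conditioning would give a witness of order $h-1$. Markov's inequality finishes the argument. For $a_{\pi_i}$, count on each row the pairs consisting of a shallow point and a ridge whose first constraint is nonpositive there, and use (3).

Condition on validity. Choose $M=n^{o(1)}$ with $M\ge b$ and $\max\Pr[\boldsymbol\pi=\cdot\,]\le MN^{-h}$.

*Step 3: neighbors.* By Lemma 4.2, divide the ridges into $J_1=\lfloor n^{\alpha'/2}\rfloor$ *fine* parts. For ridges $\pi=(a,\tilde a)$ and $\pi^+=(a^+,\tilde a^+)$ and a row $\beta$, write
$$y=y(\pi,\beta),\qquad y^+=y(\pi^+,\beta),$$
and let $p$ be the point of the row where $a=a^+=0$. Call $\pi^+$ *eligible* for $\pi$ on $\beta$ if the two lie in the same fine part and
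$$0<a(y^+)\le a^+(y).\tag{4}$$

Put $E=N/(J_1M^2)$. Fix a row and a fine part. Let $Z$ be the set of ridges in the part that have a shallow point, a valid first constraint, and fewer than $E$ eligible neighbors. For any two members of $Z$, either one is eligible for the other, or the first constraint of one is nonpositive at the other's point. Hence $\binom{|Z|}2\le|Z|(E+n^{1-\alpha'})$, and $|Z|=O(E)$.

So with probability $1-O(1/M)$, every $\pi_i$ has at least $E$ eligible neighbors on $\boldsymbol\pi_{-i}$. Condition on this, and choose $\pi_i^+$ uniformly among them. The law of $(\boldsymbol\pi,\pi_i^+)$ is then at most $O(M^3)$ times the *reference law*, in which $\boldsymbol\pi$ is uniform and $\pi_i^+$ is uniform in the fine part of $\pi_i$.

We claim that on the row $\boldsymbol\pi_{-i}$, except with negligible probability,
$$f_i(y^+)>0\quad\text{and}\quad|f_i(p)|\le\epsilon_0f_i(y^+).\tag{5}$$

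Fix the row and $\pi_i^+$. Use $\tau=\tilde a^+$ as a coordinate on the line $a^+=0$. On this line $a=a(y^+)(1-\tau/\tau(p))$, where $2^{-O(b)}\le|\tau(p)|\le2^{O(b)}$. Consider $O(b)$ *marks*: the zero function, and the functions $1-\tau/\tau_0$ with $\tau_0=\pm(1+\epsilon_0)^l$. If the restriction of $f_i$ lies in the sector spanned by the two consecutive marks enclosing $a$, and is not zero, then (5) holds.

Thus, if (5) fails, some nontrivial nonnegative combination $g$ of $a$ and $f_i$ restricts to a mark. This $g$ vanishes at $y$ and is nonpositive at no more than $2n^{1-\alpha'}$ shallow points of the row.

Suppose two values of $\pi_i$, with points $y,y'$ and functions $g,g'$, give the same mark. Then $g-g'=\kappa a^+$ on the row, so $g(y')=\kappa a^+(y')$ and $g'(y)=-\kappa a^+(y)$. By (4) these two numbers cannot both be positive. Counting pairs shows that each mark arises from $O(n^{1-\alpha'})$ ridges. The reference probability of failure is therefore $O(bJ_1n^{1-\alpha'}/N)$, which proves the claim.

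*Step 4: one cell.* Divide the ridges again, into $J_0=n^{o(1)}$ *coarse* parts with $bJ_0^{-\gamma}\le M^{-4}$. The *cell* of $\boldsymbol\pi$ is the product of the coarse parts of $\pi_1,\dots,\pi_h$. Deleting one coordinate from the tuples of the cell gives the *rows of the cell*.

Under the reference law, $\boldsymbol\pi_{-i}$ is independent of $(\pi_i,\pi_i^+)$. By Lemma 4.2, the following holds for all $i$ with probability $1-O(1/M)$.

**(A)** For the ridges $\pi_i,\pi_i^+$, the quantities $a(y^+)$, $a^+(y)$ and $\tilde a(p)$ are steady as $\beta$ ranges over the rows of the cell in direction $i$. For each $j\ne i$, so is $[a_{\beta_j},a^+,1,\pi_i,\beta_{-j}]$.

Let $\boldsymbol\sigma$ be an independent copy of $\boldsymbol\pi$ given the cell. With probability $1-o(1)$ we also have, for all $j$:

**(B)** On every row $\beta$ of the cell in direction $j$, both $a_{\pi_j}(y(\sigma_j,\beta))$ and $a_{\sigma_j}(y(\pi_j,\beta))$ are positive.

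Indeed, discard the cells of probability below $1/(MJ_0^h)$. On the rest, the law of $(\boldsymbol\pi,\boldsymbol\sigma)$ is at most $O(M^3)$ times that of two uniform tuples in a uniform cell. Lemma 4.2 makes both functions steady with probability $1-O(1/M)$. They are positive at $\boldsymbol\sigma_{-j}$ and $\boldsymbol\pi_{-j}$ respectively, except with negligible probability, because $y(\boldsymbol\sigma)$ and $y(\boldsymbol\pi)$ are shallow.

We can therefore fix one cell and one $\boldsymbol\sigma$ for which membership in the cell, (5), (A) and (B) together form a dense event. Condition on that event.

*Step 5: a second point.* Let $\boldsymbol\omega$ be an independent copy of $\boldsymbol\pi$ given $e$, and put $w=y(\boldsymbol\omega)$. Labels of probability below $1/(n\log n)$ occur with probability $o(1)$. Outside that event, (3) shows that the law of $(\boldsymbol\omega,\pi_i,\pi_i^+)$ is at most $n^{o(1)}$ times that of a uniform tuple and an independent reference pair.

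Fix $i$. Pass from the row $\boldsymbol\pi_{-i}$ to $\boldsymbol\sigma_{-i}$, and then to $\boldsymbol\omega_{-i}$, changing one ridge at a time. There are at most $2k$ moves. For a move from $\beta$ to $\beta'$, let $g$ and $g'$ be the first constraints of the old and new ridge.

Call $(u,\beta)$ *calm* if $u(y(\pi,\beta))$ and $[a_\pi,u,1,\beta]$ are steady as $\pi$ ranges over the fine part of $\pi_i$. In that case $u$ is steady on $\{y,y^+,p\}$, by (4), (A) and Lemma 4.3. With probability $1-o(1)$:

**(C)** The pairs $(g',\beta)$ and $(g,\beta')$ of every move are calm, and so is $(a_{\omega_i},\boldsymbol\omega_{-i})$. Also $a_\pi(w)$ is steady and positive over the fine part of $\pi_i$.

Each of these tests is determined by $\boldsymbol\pi_{-i}$ alone or by $\boldsymbol\omega$ alone. In either case the relevant law is at most $n^{o(1)}$ times one in which $\pi_i$ is uniform and independent of the test. So (C) follows from Lemma 4.2 and the shallowness of $w$.

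*Step 6: transport.* Put $\theta(\beta)=\tilde a(y^+)/a(y^+)$. Let $A=a^+(y)$ and $\kappa=|\tilde a(p)|/a(y^+)$, both evaluated on the first row. We show that a move changes $\theta$ by at most $5\kappa$.

Work in the four-dimensional flat where the ridges shared by $\beta$ and $\beta'$ vanish. Let $\Pi$ be the plane $a=\tilde a=0$ in it. This plane contains $y$, the corresponding point $y'$ of $\beta'$, and a point $q$ with $g=g'=0$. By (B), $g'(y)$ and $g(y')$ are positive. By (A) and Lemma 4.3, the values of $a^+$ at $y,y',q$ are within a factor $1+\epsilon_0$ of $A$.

Let $\varphi\in\operatorname{span}(1,g,g')$ agree with $a^+$ on $\Pi$. At $z=y^+$ or $z=p$ on the row $\beta$ we have $g(z)=0$, and hence
$$\varphi(z)=\varphi(y)+\Big(\frac{g'(z)}{g'(y)}-1\Big)\big(\varphi(y)-\varphi(q)\big).$$
By (C) this lies in $[A/2,2A]$. Exchanging $g$ and $g'$ gives the same bound at the point $y^+$ of $\beta'$.

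Since $a^+-\varphi$ vanishes on $\Pi$, it equals $\lambda a+\mu\tilde a$ on the flat. Evaluating at $p$ gives $|\mu|\ge A/(2|\tilde a(p)|)$. Evaluating at $y^+$ on either row gives $\lambda+\mu\theta=-\varphi(y^+)/a(y^+)$. Together with (A), these yield
$$|\theta(\beta)-\theta(\beta')|\le4(1+\epsilon_0)^2\kappa\le5\kappa.$$

Scale $f_i$ by a positive factor so that $f_i(y^+)=a(y^+)$ on the first row, and write it as $\lambda_0a+\mu_0\tilde a$. By (5), $|\mu_0|\kappa\le\epsilon_0$. On the last row, which contains $w$, we therefore have
$$f_i(y^+)\ge(1-10k\epsilon_0)\,a(y^+)=0.9\,a(y^+),\qquad |f_i(p)|\le2\epsilon_0\,a(y^+).$$

On that row write $w=xy^++x'y+(1-x-x')p$, where $x=a(w)/a(y^+)$ and $x'=a^+(w)/a^+(y)$. By (4), (A) and (C), we have $0<x'\le2x$. The constraint $a_{\omega_i}$ vanishes at $w$. By (C) it has one sign on the triangle $y\,y^+p$, and this sign is nonzero because the constraint belongs to only $O(s)$ ridges. Thus $w$ is outside the triangle, so $1<x+x'\le3x$. Since $f_i(y)=0$,
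$$f_i(w)\ge x\,a(y^+)(0.9-6\epsilon_0)>0.$$

The functions $f_l$ with $l>h$ vanish at $w$. Consequently $e(w)>e(v)$ with probability $1-o(1)$. But $v$ and $w$ are exchangeable given $e$, a contradiction. □

### 4.2 Grids

Fix $\eta$ from Lemma 4.4 and assume $b\le n^\eta$. Call $v$ *regular* if the partner pairs among its constraints form a perfect matching between $\mathrm{Up}(v)$ and $\mathrm{Dn}(v)$. A 2-face at a regular vertex is *mixed* if it is obtained by dropping two constraints that are not partners. Its defining constraints then contain exactly $k-2$ partner pairs. Call a regular vertex *flat* if every mixed face at it is a quadrilateral with four regular vertices.

**Lemma 4.5** *All but $O(n^{k-\eta})$ vertices are flat.*

**Proof.** We first count irregular vertices, and may assume $|\mathrm{Up}(v)|=k$. Only $O(n^{k-\eta})$ sets of size $k$ contain a partner pair. This bounds the number of vertices with such a pair inside $\mathrm{Up}(v)$ or inside $\mathrm{Dn}(v)$. Lemma 4.4 handles constraints with no partner on the other side.

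It remains to handle a constraint $e$ with two partners on the other side. We use the following consequence of the hard Lefschetz theorem [Sta80, Kal91]. A family of $k$-element faces of a simplicial $(2k-1)$-polytope has size at most a constant times the number of its $(k-1)$-element subsets. To recall why, the degree-$k$ part of the face ring lies in the ideal of $2k$ linear forms, namely a system of parameters and a Lefschetz element. The same holds for the face ring of the subcomplex generated by the family. Comparing dimensions in degrees $k$ and $k-1$ gives the claim.

Apply this in the dual of the facet $e=0$, to the $k$-sets containing two partners of $e$. Each of their $(k-1)$-subsets contains a partner of $e$, so there are $O(n^{k-1-\eta})$ such sets. Summing over $e$, the number $I$ of irregular vertices is $O(n^{k-\eta})$.

For a mixed face $F$, let $x_F$ be the number of its regular vertices. Let $t_F=1$ if its top is regular, and $t_F=0$ otherwise. A regular vertex lies on $4\binom k2$ mixed faces and is the top of $\binom k2$ of them. Hence $\sum_F(x_F-4t_F)=0$.

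Suppose all vertices of $F$ are regular. Two of its defining constraints are unmatched, and the sides of $F$ alternate between partners of the one and partners of the other. So $x_F$ is even and at least $4$. Negative terms therefore come only from the $O(I)$ faces with an irregular vertex, and the positive terms sum to $O(I)$. It follows that only $O(I)$ regular vertices lie on mixed faces other than entirely regular quadrilaterals. □

Let $v$ be regular, with partner pairs $\{a_{i,0},a_{i,1}\}$ for $1\le i\le k$. Dropping the $i$th pair defines a polygon. List its sides cyclically as $a_{i,j}$, $j\in\mathbb Z$. For $\mathbf j\in\mathbb Z^k$ put
$$F(\mathbf j)=\bigcup_i\{a_{i,j_i},a_{i,j_i+1}\}.$$
Distances below are measured in the graph of $Q$.

**Lemma 4.6** *Suppose all vertices at distance less than $t$ from $v$ are flat. Then $F(\mathbf j)$ defines a vertex whenever $\|\mathbf j\|_1\le t$. For $\|\mathbf j\|_1<t$, its neighbors are those obtained by changing one index by $\pm1$. For each $i$, the constraints $a_{i,j}$ with $-t<j\le t$ are distinct. The hypothesis fails for only $O(n^{k-\eta}t^k)$ vertices $v$.*

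**Proof.** Tuples with one nonzero index define vertices by construction. At those within distance less than $t$, regularity forces the two consecutive sides to be partners.

For other tuples use induction on $\|\mathbf j\|_1$. Move two nonzero indices one step toward zero. The resulting vertex is flat, and the edges that undo these two steps span a mixed face. This face is a quadrilateral, and its fourth vertex is $F(\mathbf j)$. The $2k$ neighbors described in the statement drop different constraints, so they are all the neighbors.

At the top of the $i$th polygon, two consecutive sides both lie in $\mathrm{Dn}$. So the top is not among the $2t-1$ regular vertices just considered, and the polygon has at least $2t$ sides.

Finally, suppose the nearest nonflat vertex $z$ is at distance $t'<t$ from $v$. By the above with $t'$ in place of $t$, it is some $F(\mathbf j)$ with $\|\mathbf j\|_1\le t'$. Thus $v$ is reached from $z$ by at most $k$ walks of length at most $t$, each along the boundary of a 2-face. There are $O(t^k)$ such routes from $z$. Apply Lemma 4.5. □

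### 4.3 The Static Test

**Proof of Proposition 4.1.** We first arrange general position. Linear programming detects an empty $Q$. Otherwise, add $\zeta(\Lambda+\sum_{j=1}^dl^jy_j)$ to the $l$th constraint, where $\Lambda=2^{O(b)}$ makes this term positive on $Q$.

Every relevant determinant is a polynomial in $\zeta$ with a nonzero Vandermonde leading coefficient. So a suitable $\zeta=2^{-O(b)}$ gives general position, and enlarges $Q$ by at most $\zeta2^{O(b)}$ in Hausdorff distance. A vertex of the original $Q$ outside $K$ is at least $2^{-O(b)}$ from $K$. Hence we may test the enlarged polytope against a slightly enlarged ball. From a violating vertex $z$, we recover a violating point of the original polytope by maximizing $\langle z,\cdot\rangle$ over it.

If $n$ is bounded or $b>n^\eta$, enumerate all vertices. In the latter case $n^k\le n^{k-\eta}b$. Otherwise put
$$m=\lceil n^{\eta/(k+2)}\rceil,\qquad t=\lceil km\ln n\rceil.$$
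For any fixed $\varepsilon>0$, ray shooting [MS93] with preprocessing time $O(n^{k+\varepsilon}/m)$ lets us follow an edge of $Q$ in time $O(m^{1/k}n^\varepsilon)$.

*Walls.* Declare each constraint a *wall* independently with probability $1/m$. Enumerate the vertices on walls, using one linear program and one graph search per wall. Their expected number is $O(n^k/m)$. Stop if one of them is outside $K$.

*Boxes.* Consider each vertex with exactly $k$ walls, and each matching of these walls $a_{i,0}$ with its other constraints $a_{i,1}$. There are $O((n/m)^k)$ such choices in expectation. Extend each pair around the polygon defined by the other pairs until the next wall appears. Give up if this takes more than $2t+2$ steps.

The $k$ sequences form a *box*. Its *candidates* are the common zeros of the sets $F(\mathbf j)$. A candidate is on the *boundary* if its set contains an end of a sequence. Accept the box if

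1. every boundary candidate is one of the enumerated wall vertices, and
2. every candidate is defined, lies in $K$, and strictly satisfies $a_{i,j_i-1}$ and $a_{i,j_i+2}$ for all $i$, whenever these belong to the sequences.

Condition 1 takes $O(t^{k-1})$ dictionary lookups. For condition 2, fix $j_3,\dots,j_k$. What remains is a semialgebraic relation of constant complexity between two lists of length $O(t)$. Semialgebraic range searching, with near-linear preprocessing and polynomially sublinear query time [AM94], checks it in time $O(t^{2-\delta_0})$ for some $\delta_0=\delta_0(d)\in(0,1)$.

For an accepted box, *close* each edge of $Q$ that starts at a boundary candidate and leaves a constraint dropped in moving to an adjacent candidate.

*Search.* Search the graph of $Q$ from all wall vertices and one arbitrary vertex, avoiding closed edges. Finish each component of nonwall vertices before entering another. Stop at the first vertex outside $K$. If none is found, report $Q\subseteq K$.

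To prove correctness, suppose the search finds nothing although some $z\in Q$ lies outside $K$. Choose a linear function $f$ with $f(z)>\max_Kf$, and let $w$ maximize $f$ among the visited vertices. Some edge at $w$ increases $f$. It leads to an unvisited vertex, so it was closed from $w$ by an accepted box. By condition 2, the adjacent candidate lies in the direction of this edge, and so has a larger value than $w$.

The best candidate $y$ of that box is therefore not on the boundary, since boundary candidates were visited. By condition 2, its $2k$ adjacent candidates lie on the $2k$ rays of the cone defined by its constraints. That cone contains $Q$, so $f(z)\le f(y)$. As $y\in K$, this is a contradiction.

For the running time, let $v$ be a nonwall vertex satisfying the hypothesis of Lemma 4.6 with radius $k(t+2)$. Except with probability $O(n^{-k})$, each of its $k$ sequences meets a wall within $t$ steps in both directions. The sequences between these walls form a box, which the algorithm generates from its corner. All its candidates are vertices of $Q$, and those off the boundary form the nonwall component of $v$.

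This box is accepted unless it contains a vertex outside $K$. If it is accepted, every edge into the component is closed. The search therefore explores at most two such components: the one containing the arbitrary start, and one in which it stops. In expectation it visits $O(n^{k-\eta}t^k)$ other nonwall vertices.

The total expected time is
$$\tilde O\Big(m^{1/k}n^\varepsilon\Big(\frac{n^k}{m}+n^{k-\eta}t^k+\frac{n^kt}{m^k}\Big)+\frac{n^kt^{k-\delta_0}}{m^k}\Big).$$
Since $k\ge2$ and $t=O(m\log n)$, this is $\tilde O(n^{k-\delta'})$ for some $\delta'>0$ once $\varepsilon$ is small enough. □

## 5 Concluding Remarks

For a ball, the dependence on $c$ is governed by the static test. By Lemma 3.1, a test with exponent $\alpha\le k$ gives a covering algorithm with exponent $1+\alpha(1-1/k)+\varepsilon$. Any improvement of the test thus carries over to grasp and fixture selection.

Several questions remain. Lemma 4.4 is proved by contradiction, so we give no numerical value of $\delta$ and claim no practical gain from it. Bounded precision is used both in that lemma and in the search for the optimal scale. For odd $d$ we do not go below the exponent $k$. Finally, the cover still exceeds the optimal size by a logarithmic factor. It would be valuable to know whether the special form of wrenches permits a constant factor in dimension six.
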